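# Long-Step Smoothing Newton and Interior Point Methods Are Slow on Gaussian Linear Programs with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an average-case lower bound for Newton methods that follow a smoothing path. The problem is to maximize $b^Tv$, with $b$ a unit vector in $\Re^m$, subject to $n$ independent Gaussian constraints $a_j^Tv\le1$, where $m^{10}\le n\le\exp(m^{1/5})$. The methods start from a specified point with $v=0$ and use centering parameters in a fixed compact subinterval of $(0,1)$. They include the long-step primal-dual interior point method in a fixed wide neighborhood. They also include smoothing Newton methods based on the Chen-Harker-Kanzow-Smale, Fischer-Burmeister and Zhu-Hao functions, under a residual bound or a monotone line search. With probability tending to one, every such method still has relative primal error at least $1/2$ throughout its first $m/(10\log^4n)$ iterations. The bound holds simultaneously for all admissible parameters and step sizes, even those chosen with full knowledge of the data.

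AMS Mathematics Subject Classification: 90C33, 90C05, 90C51, 65K05.

*Key words and phrases:* Complementarity problem, Smoothing Newton method, Interior point method, Average-case complexity, Lower bound.

## 1. Introduction

Let $A=(a_1,\dots,a_n)\in\Re^{m\times n}$, $b\in\Re^m$ and $e=(1,\dots,1)^T$. The linear program $\min\{e^Tx:Ax=b,\ x\ge0\}$ and its dual $\max\{b^Tv:A^Tv\le e\}$ are equivalent to the monotone mixed complementarity problem

$$Ax=b,\quad A^Tv+s=e,\quad x\ge0,\quad s\ge0,\quad x^Ts=0.\tag{1}$$

A path-following method replaces the last three conditions by equations $\phi(\mu,x_j,s_j)=0$ and takes damped Newton steps while reducing $\mu$. Primal-dual interior point methods [1, 2] use

$$\phi^{I}(\mu,x,s)=xs-\mu.$$

Smoothing Newton methods allow negative iterates. For $\theta\in[0,1]$, the function

$$\phi^{II}(\mu,x,s)=x+s-\sqrt{x^2+s^2-2\theta xs+2(1+\theta)\mu}$$

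joins the smoothed Fischer-Burmeister function ($\theta=0$) to the Chen-Harker-Kanzow-Smale function ($\theta=1$); see [3, 4]. Zhu and Hao [5] introduced a symmetrically perturbed class, which can be written as

$$\phi^{III}(\mu,x,s)=\hat x+\hat s-\sqrt{\hat x^2+\hat s^2-2\theta\hat x\hat s+2\mu^2},\qquad \hat x=x+\mu s,\quad\hat s=s+\mu x.$$

Their experiments suggest that tuning $\theta$ reduces the number of iterations. Behind such comparisons is a basic question: how many Newton steps does a typical problem need when the function and the step sizes are well chosen?

Polynomial worst-case upper bounds are classical for interior point methods [2], and one was recently obtained for a smoothing Newton method [6]. Observed iteration counts are usually much smaller. Mizuno, Todd and Ye [7] gave a heuristic probabilistic analysis predicting $O(\log n)$ long steps per halving of the duality gap. Rigorous average-case work, such as [8], gives polynomial upper bounds.

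Lower bounds have come from specially constructed problems. Examples are those of Powell [9], the $\Omega(n^{1/3})$ bound of Todd and Ye [10] for long-step methods, the redundant Klee-Minty cubes of Deza, Nematollahi and Terlaky [11], and the tropical construction of [12]. Dunagan, Spielman and Teng [13, Section 1.6] asked whether a polynomial lower bound can hold for a well-conditioned program.

We show that a polynomial lower bound holds for most programs in the Gaussian case of Borgwardt's model [14]. Let $b$ be a fixed unit vector, let $A$ have independent standard normal entries, and suppose that

$$m^{10}\le n\le\exp(m^{1/5}).\tag{2}$$

Algorithm 3.1 specifies the starting point and the step-size restrictions, and keeps the centering parameter bounded away from $0$ and $1$. For this algorithm the following statements hold with probability tending to one.

(a) During the first $m/(10\log^4n)$ iterations, $\mu\ge1/n$ and the relative error of $x$ is at least $1/2$.

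(b) This holds at once for $\phi^I$, $\phi^{II}$ and $\phi^{III}$, for every $\theta$, and for every admissible sequence of steps.

For $n=m^{10}$ the bound has order $n^{1/10}/\log^4n$, so the logarithmic prediction fails in this model. The bound also exceeds the $\tilde O(\sqrt m\log(1/\varepsilon))$ worst-case iteration bound of the weighted method of Lee and Sidford [15].

The idea that many inactive constraints can steer a central path is taken from [9, 11]. Here the inactive constraints average to a force toward the origin. We show that this confines the iterates to a small neighborhood of one polygonal path, the projection of the ray $\{tb:t\ge0\}$ onto a polyhedron. The path has nearly $m$ well separated corners, and a Newton step passes at most one of them. The probabilistic tools are standard: leave-one-out comparison, Gaussian integration by parts and concentration inequalities [16].

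Section 2 describes the polygonal path. Section 3 states the algorithm and averages its Newton equations. The lower bound is proved in Section 4, and Section 5 discusses its scope.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A_S$ for the submatrix with columns in $S$, and $t_+=\max\{t,0\}$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on the fixed parameters $\underline\sigma,\overline\sigma,\Gamma$ of Algorithm 3.1. Limits are taken as $m\to\infty$, uniformly under (2), and $m$ is always sufficiently large. "With high probability" means with probability tending to one.

## 2. Preliminaries

Put

$$L=\log n,\qquad k=m/L^4,\qquad\zeta=m^{-3}.$$

By (2), $k\to\infty$ and $mL^3/\sqrt n\le\zeta$. Write $a_j=g_jb+z_j$ with $z_j\perp b$. All the $g_j$ and $z_j$ are independent. Define $\gamma$ by $n\Pr(g_1\ge\gamma)=k$, so that $1.7L\le\gamma^2\le2L$. Set

$$K=\{j:g_j\ge\gamma\},\qquad B=\{j:|g_j|\le0.8\gamma\},\qquad t_*=(\gamma+1/\gamma)^{-1}.$$

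**Lemma 2.1.** *With high probability:*

*(i) $|g_j|\le2\sqrt L$ and $\|a_j\|\le2\sqrt m$ for all $j$, $\|Ae\|\le2\sqrt{mn}$, $\|AA^T/n-I\|\le C\sqrt{m/n}$, and $\|A_S\|\le C\sqrt{mL}$ whenever $|S|\le m$.*

*(ii) $|K|\le2k$, $n-|B|\le\sqrt n$, and at least $0.13k$ indices satisfy $g_j\ge\gamma+2/\gamma$.*

*(iii) $A_K^TA_K=m(I+E)$ with $\|E\|\le CL^{-2}$.*

*Proof.* The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$; see [16, Section 7.3]. This fact, Gaussian tail bounds and union bounds give (i).

The three counts in (ii) are binomial. Their means are $k$, at most $2ne^{-0.32\gamma^2}\le2n^{0.46}$, and $(e^{-2}+o(1))k$. Chebyshev's and Markov's inequalities apply.

For (iii), condition on the $g_j$. Apply the singular value bound to $(z_j)_{j\in K}$ with $u=\sqrt k$, and use $\|g_K\|^2\le8kL$. □

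From now on we work on this event.

**Lemma 2.2.** *Let $\xi\in\Re^K$ and $d\in\Re^m$. Suppose that each pair $(m\xi_j,a_j^Td)$, $j\in K$, is within $\varepsilon$ of a pair with nonnegative product. If $H$ is symmetric and $cI\preceq H\preceq CI$, then*

$$\|d\|\le C'(\|Hd+A_K\xi\|+\varepsilon),$$

*where $C'$ depends only on $c$ and $C$.*

*Proof.* By Lemma 2.1(iii), the nearby pairs can be written as $(m\xi'_j,a_j^Td')$ with $\|d-d'\|+\|A_K(\xi-\xi')\|=O(\varepsilon)$. Since $d'^TA_K\xi'\ge0$, we have $c\|d'\|\le\|Hd'+A_K\xi'\|$. □

Let $\pi(t)$ be the projection of $tb$ onto $\{v:a_j^Tv\le1,\ j\in K\}$. Then

$$\pi(t)=tb-A_K\lambda(t)$$

for a unique multiplier $\lambda(t)\ge0$. Let $\pi_j(t)$ be the projection obtained when constraint $j$ is omitted, so that $\pi_j=\pi$ for $j\notin K$. Put $w_j(t)=a_j^T\pi_j(t)$.

**Lemma 2.3.** *With high probability, the following hold for $0\le t\le t'\le1$.*

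*(i) $\|\pi(t)\|\le t$ and $\|\pi(t)-tb\|\le CtL^{-3/2}$.*

*(ii) For every $j$,*
$$|w_j(t')-w_j(t)-g_j(t'-t)|\le C(t'-t)/L+1/n.$$

*(iii) For $j\in K$,*
$$1-a_j^T\pi(t)=(1-w_j(t))_+,\qquad m\lambda_j(t)=(1+O(L^{-2}))(w_j(t)-1)_+.$$

*(iv) Let $N=\lfloor k/10\rfloor$. There are $j_0,\dots,j_N\in K$ and $\tau_0,\dots,\tau_N\in[1/(3\sqrt L),t_*]$ with $w_{j_r}(\tau_r)=1$ and $\tau_{r+1}-\tau_r\ge1/m$.*

*Proof.* (i) The paths $\pi$ and $\pi_j$ start at zero and are piecewise affine. On each piece the derivative is $b$ minus its projection onto a subspace of the range of $A_K$. That projection has norm at most $2\|g_K\|/\sqrt m\le CL^{-3/2}$. This proves (i), also for $\pi_j$.

(ii) The path $\pi_j$ is independent of $z_j$. For almost every $t$, the inequality

$$|z_j^T(\pi_j'(t)-b)|\le4\sqrt L\,\|\pi_j'(t)-b\|$$

therefore fails with probability at most $2n^{-8}$. By Fubini's theorem and Markov's inequality, with high probability it holds for all $j$ outside a subset of $[0,1]$ of measure at most $n^{-2}$. Outside that subset $|w_j'-g_j|\le C/L$, and inside it $|w_j'-g_j|\le\sqrt m$. Integration gives (ii).

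(iii) If $w_j(t)\le1$, then $\pi(t)=\pi_j(t)$ and $\lambda_j(t)=0$. Otherwise constraint $j$ is tight at $\pi(t)$. Let $\delta$ be $\lambda(t)$ minus the multiplier of $\pi_j(t)$, so that $\delta_j=\lambda_j(t)$. The two slack vectors differ by $m(I+E)\delta$, and complementarity gives $\delta_i((I+E)\delta)_i\le0$ for $i\ne j$. Summing yields $\|\delta_{K\setminus\{j\}}\|\le\|E\|\|\delta\|$, hence $\|\delta\|\le2\lambda_j(t)$. The $j$th row reads $w_j(t)-1=m(\lambda_j(t)+(E\delta)_j)$, which proves (iii).

(iv) For $j\in K$, let $T_j$ be the first time at which $w_j=1$. By (ii), $T_j\ge1/(3\sqrt L)$, and $T_j\le t_*$ if $g_j\ge\gamma+2/\gamma$.

Call a pair $i\ne j$ close if $T_i\le T_j\le\min\{T_i+1/m,t_*\}$. For such a pair, $\pi=\pi_i=\pi_j$ on $[0,T_i]$. Thus $p=\pi(T_i)$ is the first point of the path $\pi_j$ on the hyperplane $a_i^Tv=1$. Given $K$, this description of $p$ does not involve $a_j$. By (i) and (ii),

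$$b^Tp\ge c/\sqrt L,\qquad|a_j^Tp-1|\le C\sqrt L/m.$$

Condition on $K$, on $z_j$ and on all other columns. These inequalities confine $g_j$ to an interval of length $CL/m$, and its conditional density is at most $2\gamma$. On the preceding events, the expected number of close pairs is therefore at most $Ck^2L^{3/2}/m=o(k)$. With high probability it is at most $0.01k$. Delete one index from each close pair and apply Lemma 2.1(ii). □

## 3. Algorithm

Fix $0<\underline\sigma\le\overline\sigma<1$ and $\Gamma>1$. Write $\Phi(\mu,x,s)=(\phi(\mu,x_j,s_j))_{j=1}^n$.

**Algorithm 3.1.** (Long-step Newton method)

**S0** Choose $\phi\in\{\phi^I,\phi^{II},\phi^{III}\}$ and $\theta\in[0,1]$. Let $x^0$ be the projection of $n^{-1/2}e$ onto $\{x:Ax=b\}$. Set $v^0=0$, $s^0=e$, $\mu_0=e^Tx^0/n$ and $r=0$.

**S1** Choose $\sigma_r\in[\underline\sigma,\overline\sigma]$ and put $\Delta\mu_r=(\sigma_r-1)\mu_r$. Solve

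$$A\Delta x^r=0,\qquad A^T\Delta v^r+\Delta s^r=0,$$
$$\phi+\phi_\mu\Delta\mu_r+\phi_x\Delta x_j^r+\phi_s\Delta s_j^r=0\quad(j=1,\dots,n),$$

where $\phi$ and its partial derivatives are evaluated at $(\mu_r,x_j^r,s_j^r)$.

**S2** Add $\alpha_r$ times this direction to $(\mu_r,x^r,v^r,s^r)$. Here $\alpha_r\in(0,1]$ is any step size for which the new point satisfies

$$x>0,\quad s>0,\quad\min_jx_js_j\ge\mu/\Gamma\qquad\text{for }\phi^I,\tag{3}$$

$$\|\Phi(\mu,x,s)\|_\infty\le m^{-4}\ \text{ whenever }\mu\le L/n\qquad\text{for }\phi^{II},\phi^{III}.\tag{4}$$

**S3** Increase $r$ by one and return to S1.

A *run* is any finite or infinite sequence generated in this way. The choices may depend arbitrarily on $A$ and $b$.

For $\phi^I$ we have $\mu_r=(x^r)^Ts^r/n$, and this is the usual long-step method [2, Chapter 5]. Condition (4) follows from either of the neighborhood conditions $\|\Phi\|_\infty\le\Gamma\sqrt\mu$ and $\|\Phi\|\le\Gamma\sqrt n\,\mu$. Monotone line searches are treated in Corollary 4.3. In all three cases $\phi_x,\phi_s>0$, so the system in S1 has a unique solution.

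We use the notation

$$\rho_r=\frac{\mu_{r+1}}{\mu_r}=1-\alpha_r+\alpha_r\sigma_r,\qquad\kappa_r=\frac{1-\alpha_r}{\rho_r},\qquad\chi^r=\frac{x^r}{\mu_r}.$$

Then $\rho_r\ge\underline\sigma$, and both $1-\kappa_r$ and $1/\rho_r-1$ lie between $c\alpha_r$ and $C\alpha_r$. By Lemma 2.1(i), the entries of $x^0-n^{-1/2}e$ are $O(m/n)$. Hence $\mu_0=(1+o(1))n^{-1/2}$ and $|\chi_j^0-1|\le\zeta$.

Define a function $f$ and weights $\omega_j^r$ as follows.

| | $\phi^I$ | $\phi^{II}$ | $\phi^{III}$ |
|---|---|---|---|
| $f(s)$ | $1/s$ | $1/s$ | $-s$ |
| $\omega_j^r$ | $\chi_j^r/s_j^r$ | $(s_j^r)^{-2}$ | $1$ |

**Lemma 3.1.** *(i) For $\phi^I$, omitting the indices $j$ and $r$,*

$$\Delta x/\mu=-\chi+\sigma f(s)-\omega\Delta s.\tag{5}$$

*For $\phi^{II}$ and $\phi^{III}$, suppose that $0<s\le3$ and that $\epsilon=\mu(1+\chi^2)/s^2$ is sufficiently small. Then (5) holds with each term on the right multiplied by a factor $1+O(\epsilon)$.*

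*(ii) For $\phi^{II}$ and $\phi^{III}$ we have $\phi_x+\phi_s>1/2$. If $|x|,|s|\le m$ and $\mu\le L/n$, then*

$$|\mu\phi_\mu|\le Cm^{-4},\qquad|\min\{x,s\}|\le2|\phi|+Cm^{-4}.$$

*Proof.* (i) The first assertion is immediate. The radicand of $\phi^{II}$ is $(s-\theta x)^2+Q$, where

$$Q=(1-\theta^2)x^2+2(1+\theta)\mu=2(1+\theta)\mu(1+O(\epsilon)).$$

That of $\phi^{III}$ is $(\hat s-\theta\hat x)^2+Q$, where $Q=(1-\theta^2)\hat x^2+2\mu^2=O(\mu\epsilon s^2)$. Both $s-\theta x$ and $\hat s-\theta\hat x$ equal $s(1+O(\epsilon))$. Differentiating and then expanding the square root gives, in both cases,

$$\frac{\phi}{1+\theta}=x-\mu f(s)(1+O(\epsilon)),\qquad\frac{\phi_x}{1+\theta}=1+O(\epsilon),$$
$$\frac{\phi_s}{1+\theta}=\mu\omega(1+O(\epsilon)),\qquad\frac{\phi_\mu}{1+\theta}=-f(s)(1+O(\epsilon)).$$

Substitute these into S1.

(ii) The inequality $x^2+s^2-2\theta xs\ge(1-\theta)(x+s)^2/2$ shows that $\phi$ increases at rate at least $2-\sqrt2$ in the direction $(1,1)$. This remains true at $\mu=0$, where $\phi$ vanishes at $(x,s)-\min\{x,s\}(1,1)$. Hence $|\min\{x,s\}|\le2|\phi(0,x,s)|$. Finally, both $|\mu\phi_\mu|$ and $|\phi(\mu,x,s)-\phi(0,x,s)|$ are at most $C(\sqrt\mu+m\mu)\le Cm^{-4}$. □

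By (5),

$$\chi_j^{r+1}=\kappa_r\chi_j^r+(1-\kappa_r)f(s_j^r)-\frac{\omega_j^r}{\rho_r}(s_j^{r+1}-s_j^r).\tag{6}$$

For $\phi^{II}$ and $\phi^{III}$ this holds with an error of at most $C\epsilon\alpha_r(|\chi_j^r|+|f(s_j^r)|+\omega_j^r|\Delta s_j^r|)$.

Call a vector $(y_0,\dots,y_r)$ *tame* if $y_0=0$ and $\sum_{q<r}|y_{q+1}-y_q|\le0.9$. An index $j$ is *tame at time $r$* if $(a_j^Tv^q)_{q\le r}$ is tame. Its slacks up to that time then lie in $[0.1,1.9]$.

**Lemma 3.2.** *For $r<m$ there is a function $\Psi_r:\Re^{r+1}\to[-C,C]$, determined by the type of $\phi$ and by $(\alpha_q,\sigma_q)_{q<r}$, with the following properties. It is $C$-Lipschitz in the maximum norm, $e^{Cm}$-Lipschitz in the parameters, and $\Psi_r(0)=1$. If $j$ is tame at time $r$, then*

$$|\chi_j^r|\le C,\qquad c\le\omega_j^r\le C,\qquad|\omega_j^r-\Psi_r(a_j^Tv^0,\dots,a_j^Tv^r)|\le C\zeta,$$

*and $|\omega_j^{q+1}-\omega_j^q|\le C(\alpha_q+|s_j^{q+1}-s_j^q|)$ for $q<r$.*

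*Proof.* For $\phi^{II}$ and $\phi^{III}$, use induction in (6). As long as $\chi_j$ is bounded we have $\epsilon=o(1)$, and

$$|\chi_j^{q+1}|\le\max\{|\chi_j^q|,C\}+C|s_j^{q+1}-s_j^q|.$$

This bounds $\chi_j$. The weight is an explicit smooth function of the last slack, which defines $\Psi_r$ on tame vectors.

For $\phi^I$, put $p_q=\chi_j^qs_j^q$ and $\vartheta_q=s_j^{q+1}/s_j^q-1$. Then $\sum|\vartheta_q|\le9$, and (6) becomes

$$p_{q+1}=(1+\vartheta_q)(\kappa_qp_q+1-\kappa_q-p_q\vartheta_q/\rho_q).$$

Consider this recursion along any tame vector $y$, with slacks $1-y_q$ and $|p_0|\le2$. Since $|p_{q+1}|\le(1+C|\vartheta_q|)\max\{1,|p_q|\}$, all $p_q$ are bounded. It follows that $|p_{q+1}-p_q|\le C(\alpha_q+|\vartheta_q|)$. Moreover $|\partial p_{q+1}/\partial p_q|\le\kappa_q+C|\vartheta_q|$, and

$$\frac{\partial p_{q+1}}{\partial\vartheta_q}=(1-\kappa_q)(1-p_q)-\Big(\frac1{\rho_q}-1\Big)p_q-\frac{2p_q\vartheta_q}{\rho_q}=O(1-\kappa_q+|\vartheta_q|).$$

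The derivative $\dot p_q$ in any direction $(\dot p_0,\dot y)$ of maximum norm one therefore satisfies

$$|\dot p_{q+1}|\le(1+C|\vartheta_q|)\max\{|\dot p_q|,C\}.$$

Tame vectors form a convex set, so $p_r$ is $C$-Lipschitz in $(p_0,y)$. Define $\Psi_r(y)=p_r/(1-y_r)^2$ with $p_0=1$. Each step has bounded derivatives in $(p_q,\alpha_q,\sigma_q)$, which gives the stated dependence on the parameters. The lower bound on $\omega_j^r$ follows from (3).

In all cases, extend $\Psi_r$ by the formula $\inf_{y'\text{ tame}}\{\Psi_r(y')+C\|y-y'\|_\infty\}$ and truncate to $[-C,C]$. Both Lipschitz bounds are preserved. □

The next lemma shows that, up to a small error, the constraints in $B$ introduce no new direction.

**Lemma 3.3.** *With high probability, the following holds for every run and every $r<m$ such that $\|v^q\|\le1$ for $q\le r$ and all $j\in B$ are tame at time $r$. Put $h_r=n^{-1}\sum_{j\in B}\omega_j^r$. Then*

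$$|h_r-1|\le C\Big(\zeta+\sum_{q<r}\|v^{q+1}-v^q\|\Big).$$

*There is a scalar $\ell$ with $|\ell|\le C\|v^r\|$ such that*

$$\frac1n\sum_{j\in B}f(s_j^r)a_j=(1+\ell)v^r+O(\zeta).$$

*For each $d$ with $\|d\|\le1$ there are scalars $\ell_q$ with $\sum_q|\ell_q|\le C\|d\|$ such that*

$$\frac1n\sum_{j\in B}\omega_j^ra_ja_j^Td=h_rd+\sum_{q\le r}\ell_qv^q+O(\zeta).$$

*Proof.* Let $\tilde f(y)=f(1-y)$ on $[-0.9,0.9]$, extended continuously by constants. First fix the parameters and vectors $v^0,\dots,v^r,d,d'$ in the unit ball. For a standard Gaussian vector $a$, write $\Psi=\Psi_r(a^Tv^0,\dots,a^Tv^r)$. The variables

$$\Psi,\qquad(a^Td')\tilde f(a^Tv^r),\qquad(a^Td')(a^Td)\Psi$$

have bounded subexponential norms. By Bernstein's inequality [16, Section 2.8], each sample mean differs from its expectation by more than $u\le1$ with probability at most $2e^{-cnu^2}$.

Take nets of mesh $n^{-2}$ for the vectors and of mesh $e^{-Cm}n^{-2}$ for the parameters. Together they have at most $e^{Cm^2L}$ points. A union bound and the Lipschitz estimates show that all deviations are at most $Cm\sqrt{L/n}\le\zeta$. This estimate is uniform, so it applies to vectors and parameters that depend on $A$. Deleting the indices outside $B$ changes the means by $O(m/\sqrt n)$.

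Gaussian integration by parts gives

$$\mathbb E[a\tilde f(a^Tv^r)]=\mathbb E[\tilde f'(a^Tv^r)]\,v^r,$$
$$\mathbb E[a(a^Td)\Psi]=\mathbb E[\Psi]\,d+\sum_q\mathbb E[(a^Td)\partial_q\Psi]\,v^q.$$

Here $|\tilde f'(y)-1|\le C|y|$ and $\sum_q|\partial_q\Psi_r|\le C$. If $\Psi_r$ is not smooth, mollify it and take a convergent subsequence of the coefficients. Finally, $h_r=\mathbb E\Psi+O(\zeta)$ and

$$|\mathbb E\Psi-1|\le C\,\mathbb E\max_q|a^Tv^q|\le C\sum_{q<r}\|v^{q+1}-v^q\|.\qquad\square$$

## 4. Iteration complexity of Algorithm 3.1

Averaging (6) will lead to the following recursion between two scalar or vector sequences $y$ and $Y$:

$$Y_{q+1}=\kappa_qY_q+(1-\kappa_q)y_q+\frac{h_q}{\rho_q}(y_{q+1}-y_q)+\sum_{i\le q}c_{qi}y_i.\tag{7}$$

Its coefficients are scalars. We write $Y=\mathcal Ly$ for the solution with $Y_0=y_0$.

**Lemma 4.1.** *Let $\varepsilon\le1/2$. Suppose that for $q\le r$, with the convention $h_{r+1}=h_r$,*

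$$|h_q-1|\le\varepsilon,\qquad|h_{q+1}-h_q|\le C\alpha_q,\qquad\sum_i|c_{qi}|\le\varepsilon(1-\kappa_q).$$

*(i) If $y,Y$ satisfy (7) and $Z_q=Y_q-h_qy_q$, then*

$$\|Y_{q+1}-(h_q/\rho_q)y_{q+1}\|\le\kappa_q\|Z_q\|+C\alpha_q\max_{i\le q}\|y_i\|,$$
$$\|Z_{q+1}\|\le\kappa_q\|Z_q\|+C\alpha_q\max_{i\le q+1}\|y_i\|.$$

*An additive error in (7) adds its norm to both right-hand sides.*

*(ii) $\|(\mathcal Ly)_q\|\le C\max_{i\le q}\|y_i\|$ for $q\le r+1$.*

*(iii) If $y$ is scalar, nonnegative and nondecreasing, then $(1-\varepsilon)y_q\le(\mathcal Ly)_q\le2y_q/\underline\sigma$ for $q\le r+1$.*

*Proof.* By (7),

$$Y_{q+1}-\frac{h_q}{\rho_q}y_{q+1}=\kappa_qZ_q+\Big[(1-\kappa_q)(1-h_q)-h_q\Big(\frac1{\rho_q}-1\Big)\Big]y_q+\sum_ic_{qi}y_i.$$

The bracket and $h_q/\rho_q-h_{q+1}$ are $O(\alpha_q)$. This proves (i). Since $\alpha_q\le C(1-\kappa_q)$, (ii) follows by induction. For (iii), use induction in (7), with $1-\varepsilon\le h_q/\rho_q\le2/\underline\sigma$ and $|\sum_ic_{qi}y_i|\le\varepsilon(1-\kappa_q)y_q$. □

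**Theorem 4.2.** *Fix $0<\underline\sigma\le\overline\sigma<1$ and $\Gamma>1$. Let $b$ be a fixed unit vector, let $A$ have independent standard normal entries, and assume (2). With probability tending to one as $m\to\infty$, every run of Algorithm 3.1 satisfies*

$$\mu_r\ge\frac1n\qquad\text{and}\qquad\|x^r-x^*\|\ge\frac12\|x^*\|$$

*for every solution $(x^*,v^*,s^*)$ of (1) and every iteration*

$$r\le\frac{m}{10\log^4n}.$$

*Proof.* We work on the events of Lemmas 2.1, 2.3 and 3.3. The rest of the argument is deterministic. Put

$$\beta_q=\frac1{n\mu_q},\qquad\xi^q=\frac{\chi_K^q}n,\qquad G_q=\frac1n\sum_{j\notin K}\chi_j^qa_j.$$

The equation $Ax^q=b$ becomes

$$G_q+A_K\xi^q=\beta_qb.\tag{8}$$

We prove the following two assertions by induction on $r\le N$, with $h_q$ as in Lemma 3.3.

**(A)** For $q<r$, the sequences $v$ and $G$ satisfy (7) with an error $O(\zeta)$, for coefficients $c_{qi}$ such that

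$$\|\Delta v^q\|\le C(\beta_q+m^{-2}),\qquad\sum_i|c_{qi}|\le C\alpha_q(\beta_q+m^{-2}).$$

**(B)** The numbers $t_q$ defined by $(\mathcal Lt)_q=\beta_q$ satisfy

$$0<t_0\le\dots\le t_r\le\tau_r-\frac1{2m},$$

and, for $q\le r$,

$$t_q/2\le\beta_q\le2t_q/\underline\sigma,\qquad\|v^q-\pi(t_q)\|\le m^{-2}.$$

Both hold for $r=0$, because $t_0=\beta_0\le2n^{-1/2}$. Also $G_0=O(\zeta)$ by (8). Assume them for some $r<N$. The constants obtained below do not grow with $r$: the constants in (A) enter only through quantities that are $o(1)$ or at most $\zeta$ for large $m$, and through the error $O(k\zeta)=o(m^{-2})$.

Call $q$ *early* if $t_q\le1/(5\sqrt L)$, and *late* otherwise. At an early index, $\pi(t_q)=t_qb$. At a late index, $\mu_q\le10\sqrt L/n$, so (4) is in force.

**Step 1: consequences of the induction hypothesis.** We have $\beta_{r+1}\le CL^{-1/2}$ and $\beta_{q+1}\ge(1+c\alpha_q)\beta_q$. Hence

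$$\sum_{q\le r}\alpha_q(\beta_q+m^{-2})\le CL^{-1/2},\qquad\sum_{q\le r,\ q\text{ late}}\alpha_q\le C.\tag{9}$$

Replacing $v^q$ by $\pi(t_q)$ changes each slack by at most $2m^{-3/2}$, and its total variation by $o(1)$. Lemma 2.3(ii) and $t_r\le t_*$ now give three facts:

- Every $j\in B$ is tame at time $r$.
- Every index is tame at every early time $q\le r$.
- For $q\le r$, all slacks are at most $3$, and $s_j^q\ge1/(3L)$ for $j\notin K$.

By Lemmas 3.2 and 3.3, $h_q=1+o(1)$ for $q\le r$, and $|h_{q+1}-h_q|\le C\alpha_q$ for $q<r$. Thus Lemma 4.1 applies, with $\varepsilon=o(1)$, to the steps already taken. Summing the errors in (A) gives

$$G_q=(\mathcal Lv)_q+O(k\zeta),\qquad\|G_q\|\le C(\beta_q+m^{-2}).\tag{10}$$

At a late index, (8) and (10) give $\|x_K^q\|=\|\xi^q\|/\beta_q\le1$. So Lemma 3.1(ii) applies there to every $j\in K$.

For $\phi^I$, the products $p_j^q=x_j^qs_j^q/\mu_q$ satisfy

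$$1/\Gamma\le p_j^q\le C\qquad(q\le r+1).\tag{11}$$

At early times $q\le r$ this follows from Lemma 3.2. At every step,

$$\Delta x_j\Delta s_j\le\frac{(\sigma\mu-x_js_j)^2}{4x_js_j}.$$

Together with (3), this implies $p_j^{q+1}\le(1+C\alpha_q)p_j^q$. The second bound in (9) proves (11).

For all three functions, and $1/m\le\eta\le1$,

$$\min_{i\le r}s_j^i\ge\eta\quad\Longrightarrow\quad|\chi_j^q|\le C\sqrt m\,\eta^{-2}\qquad(q\le r).\tag{12}$$

For $\phi^I$ this follows from (11). For the other functions, use induction in (6). The quantity $\epsilon$ is $O(\mu_0)$ at early times and $O(m^7\sqrt L/n)$ at late times. Therefore

$$|\chi_j^{q+1}|\le\max\{|\chi_j^q|,C/\eta\}+C\sqrt m\,\eta^{-2}\|v^{q+1}-v^q\|,$$

and (9) bounds the sum of the last terms. Once the bound on $\Delta v^r$ is proved, (6) extends (12) to $q=r+1$.

In particular, the at most $\sqrt n$ indices outside $B\cup K$ contribute at most $CmL^2/\sqrt n\le\zeta$ to $G_q$.

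**Step 2: the next Newton direction.** Put $\Delta\xi=\beta_r\Delta x_K^r$. Substituting (5) for $j\notin K$ into $A\Delta x^r=0$ gives

$$H\Delta v^r+A_K\Delta\xi=G_r-\frac{\sigma_r}n\sum_{j\in B}f(s_j^r)a_j+O(\zeta).$$

Here $H=n^{-1}\sum_{j\notin K}(1+o(1))\omega_j^ra_ja_j^T$ satisfies $cI\preceq H\preceq CI$. The right-hand side has norm at most $C(\beta_r+m^{-2})$.

For $j\in K$, the pair $(m\Delta\xi_j,\Delta s_j)$ is within $C\zeta$ of a pair with nonpositive product. There are three cases.

- If $r$ is early, this follows from (5).
- For $\phi^I$, we have $s_j(m\Delta\xi_j)+(m\xi_j)\Delta s_j=m(\sigma_r-p_j)/n$ and $s_j+m\xi_j\ge2\sqrt{mp_j/n}$. Subtracting a common number of size $O(\sqrt{m/n})$ from both entries makes the equation homogeneous.
- For the other functions at a late index, $|\phi+\phi_\mu\Delta\mu_r|\le Cm^{-4}$. By Lemma 3.1(ii), subtracting a common number of size $O(m^{-4})$ from $\Delta x_j$ and $\Delta s_j$ has the same effect.

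Since $\Delta s_j=-a_j^T\Delta v^r$, Lemma 2.2 gives $\|\Delta v^r\|\le C(\beta_r+m^{-2})$.

Multiply (6) by $a_j/n$, sum over $B$, and apply Lemma 3.3 with $d=v^{r+1}-v^r$. Use (12) for the indices outside $B\cup K$. This proves (A) for $q=r$. Lemma 4.1, (10) and (12) now extend through time $r+1$.

**Step 3: the next point on the projection path.** Since $\rho_r\beta_{r+1}=\beta_r$, the definition of $t_{r+1}$ gives

$$h_r(t_{r+1}-t_r)=\alpha_r(\beta_r-\sigma_rt_r)-\rho_r\sum_ic_{ri}t_i.$$

Lemma 4.1(iii) gives $\beta_r\ge(1-o(1))t_r$. The right-hand side is therefore at least $\alpha_r(1-\overline\sigma-o(1))t_r>0$. Applying Lemma 4.1(iii) again proves the comparison between $t_{r+1}$ and $\beta_{r+1}$ in (B). In particular, $t_{r+1}\le1$.

For $q\le r+1$, define

$$\bar\xi=\mathcal L\big((\lambda(t_i))_i\big),\qquad u_j^q=\max_{t\le t_q}(w_j(t)-1)_+\quad(j\in K).$$

The sequence $u_j^q$ is nondecreasing in $q$. By Lemma 2.3,

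$$m\lambda_j(t_q)=(1+O(L^{-2}))u_j^q+O(1/n).$$

Apply Lemma 4.1(iii) to $u_j$ and Lemma 4.1(ii) to the remainder. This gives

$$u_j^q/2-C/n\le m\bar\xi_j^q\le Cu_j^q+C/n.\tag{13}$$

If $u_j^q>0$, then $w_j(t_q)\ge1-1/n$. Thus, in all cases,

$$|\min\{m\bar\xi_j^q,\ 1-a_j^T\pi(t_q)\}|\le C/n.\tag{14}$$

At late indices the actual iterates satisfy

$$|\min\{m\xi_j^q,s_j^q\}|\le C\zeta\qquad(j\in K).\tag{15}$$

For $\phi^I$ this follows from $m\xi_j^qs_j^q=mp_j^q/n$ and (11). For the other functions it follows from (4), Lemma 3.1(ii) and $\xi^q=\beta_qx_K^q$.

**Step 4: the iterates stay near the path.** Put

$$d_q=v^q-\pi(t_q),\qquad Y_q=A_K(\bar\xi^q-\xi^q).$$

The operator $\mathcal L$ maps $(\pi(t_q))_q$ to $(\beta_qb-A_K\bar\xi^q)_q$. Subtracting this from (8) and using (A), we see that $d$ and $Y$ satisfy (7) with an error $O(\zeta)$ at each step.

At early indices $\bar\xi^q=0$, and $\|A_K\xi^q\|\le Ckm/n$ by Lemma 3.2 and (6). Hence $Y_q=O(\zeta)$. If $q+1$ is early, it follows that

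$$d_{q+1}=\Big(1-\frac{\alpha_q\sigma_q}{h_q}\Big)d_q-\frac{\rho_q}{h_q}\sum_ic_{qi}d_i+O(\zeta).$$

The first coefficient lies in $[0,1]$, and $\|d_0\|\le\zeta$. By (A) and (9), $\|d_q\|\le Ck\zeta$ at every early index.

At late indices, (14) and (15) describe two pairs, each within $C\zeta$ of a nonnegative complementary pair. The difference of two complementary pairs has nonpositive product. Apply Lemma 2.2 to $\xi^q-\bar\xi^q$ and $d_q$. For $h\in[1/2,2/\underline\sigma]$ it gives

$$\|d_q\|\le C(\|Y_q-hd_q\|+\zeta).\tag{16}$$

Let $M_q=k\zeta+\max_{i\le q}\|Y_i-h_id_i\|$, with $h_{r+1}=h_r$ as in Lemma 4.1. Then $\|d_i\|\le CM_q$ for all $i\le q$, and $M_q\le Ck\zeta$ at the last early index.

Suppose that $q+1$ is late. The first inequality of Lemma 4.1(i), together with (16) for $h=h_q/\rho_q$, gives $\|d_{q+1}\|\le CM_q$. The second inequality then gives

$$M_{q+1}\le(1+C\alpha_q)M_q+C\zeta.$$

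By (9), $M_{r+1}\le Ck\zeta$. Since $k\zeta=m^{-2}L^{-4}$, we conclude that

$$\|d_{r+1}\|+\|Y_{r+1}\|\le m^{-2}.\tag{17}$$

**Step 5: a step passes at most one selected corner.** Let $j=j_r$. For $q\le r$ we have $t_q\le\tau_r-1/(2m)$. Lemma 2.3 and (B) give

$$s_j^q\ge\frac\gamma{4m}-\frac1n-2m^{-3/2}\ge\frac1m.$$

Thus $|m\xi_j^{r+1}|\le Cm^{7/2}/n$ by (12). Lemma 2.1(iii) and (17) yield $|m\bar\xi_j^{r+1}|\le Cm^{-3/2}$. By (13),

$$w_j(t_{r+1})-1\le Cm^{-3/2}.$$

If $t_{r+1}>\tau_r+1/(2m)$, the left-hand side would be at least $\gamma/(4m)-1/n$, which is impossible. Therefore

$$t_{r+1}\le\tau_r+\frac1{2m}\le\tau_{r+1}-\frac1{2m}.$$

This completes the induction.

**Step 6: the iterates are far from optimal.** For $r\le N$, (B) gives $n\mu_r=1/\beta_r\ge c\sqrt L\ge1$.

If $r$ is late, (8), (10), Lemma 2.3(i) and Lemma 4.1(ii) give

$$\|A_K\xi^r\|\le C\max_{q\le r}\|v^q-t_qb\|+Ck\zeta\le C\beta_rL^{-3/2}.$$

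Hence $\|x_K^r\|\le Cm^{-1/2}L^{-3/2}$. At early indices the same bound follows from Lemma 3.2. For $j\notin K$, (12) gives $|x_j^r|\le CL^2\sqrt{m/n}$. Consequently,

$$\|x_S^r\|\le Cm^{-1/2}L^{-3/2}\qquad\text{whenever }|S|\le m.$$

Almost surely, no $m+1$ of the hyperplanes $a_j^Tv=1$ have a common point. By complementarity, the support $S$ of $x^*$ then has at most $m$ elements. Since $A_Sx_S^*=b$, Lemma 2.1(i) gives $\|x^*\|\ge c(mL)^{-1/2}$. Therefore

$$\|x^r-x^*\|\ge\|x^*\|-\|x_S^r\|\ge(1-C/L)\|x^*\|.\qquad\square$$

**Corollary 4.3.** *For $\phi^{II}$ and $\phi^{III}$, Theorem 4.2 remains true if (4) is replaced by the requirement that $\mu_r^2+\|\Phi(\mu_r,x^r,s^r)\|^2$ be nonincreasing.*

*Proof.* Let $q$ be the first index with $\mu_q\le L^2/n$. If there is no such $q\le N$, then (4) is vacuous up to time $N$. Otherwise $\mu_q\ge\underline\sigma L^2/n>L/n$, so the iterates up to time $q$ form a run.

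By (B), $q$ is early, and every index is tame at that time. The expansion in Lemma 3.1 gives

$$\mu_q+\|\Phi(\mu_q,x^q,s^q)\|\le C\sqrt n\,\mu_q\le CL^2/\sqrt n\le m^{-4}.$$

Monotonicity now implies (4) at every later iterate. □

## 5. Concluding remarks

The programs in Theorem 4.2 are well conditioned. The entries of $x^0$ are $(1+o(1))n^{-1/2}$, the singular values of $A$ are $(1+o(1))\sqrt n$, and $s^0=e$. Primal and dual feasibility therefore survive all data perturbations of norm at most $1/20$. Renegar's condition number, the size of the data divided by their distance to infeasibility, is $O(\sqrt n)$. For the long-step method considered here, the case $n=m^{10}$ thus gives a lower bound of the kind asked for in [13].

The result is asymptotic, and the exponents $10$ and $4$ have not been optimized. It makes no assertion when $n$ is proportional to $m$. The restriction on $\sigma_r$ excludes pure predictor steps, pure corrector steps and the superlinear update of $\mu$ used in [5]. So the theorem covers the smoothing functions of [5], but not that particular update rule. For $\phi^{II}$ and $\phi^{III}$, which are not scale invariant, the normalization $\|b\|=1$ is also part of the hypotheses. Within this class of methods, no choice of $\theta$ or of the line search avoids a number of iterations nearly linear in $m$ when $n$ is polynomial in $m$.
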